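# A note on the smallest semidefinite representations of a second order cone program

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a second order cone program is written as a semidefinite program through the "arrow" matrix, each nonzero boundary point of the cone $C^{k+1}$ has exactly one positive semidefinite preimage. We ask how small the matrices can be if this property is kept, and what the smallest representations are. For $k\ge4$ the least order is $\lceil 2\sqrt k\,\rceil$. This follows from a rigidity theorem. If $N\ge4$ and $0\le\lfloor N^2/4\rfloor-(k-1)<\lfloor N/4\rfloor$, then every representation of order $N$, the least possible, comes from one Schur complement formula by a section and a projection. These $k$ have density $1/2$. For $k=n^2+1$ with $n\ge2$, the smallest representation is unique up to equivalence. For $k=n^2$ with $n\ge4$, the only smallest ones with unique boundary preimages are a block arrow matrix and its dual. We also find, for all $k\ge2$, the exact trade-off between the order and the number of auxiliary variables.

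*Mathematics Subject Classification:* 90C22, 90C25, 14P10

## 1. Introduction

Let $k\ge2$ and $C=C^{k+1}:=\{(x_0,\bar x)\in\mathbb R\times\mathbb R^k:\|\bar x\|\le x_0\}$. Consider the second order cone program (SOCP) and its dual,

$$(\mathcal P)\quad \min\{c^Tx: Ax=b,\ x\in C\},\qquad (\mathcal D)\quad\max\{b^Ty: A^Ty+s=c,\ s\in C\}.$$

We treat one cone, since several cones can be replaced one at a time.

The usual passage to a semidefinite program (SDP) replaces $s\in C$ by

$$Arw(s):=\begin{pmatrix}s_0&\bar s^T\\ \bar s&s_0I\end{pmatrix}\succeq0 .$$

Sim and Zhao [8] worked out the primal side, where $x$ becomes $M'(X)=(\operatorname{tr}X,2X_{10},\dots,2X_{k0})$ with $X\succeq0$. Their Theorem 1(c) says that a nonzero $x\in C$ has a single such preimage exactly when $x\in\partial C$. Thus a unique optimal solution on the boundary stays unique in the SDP. The correspondence is studied further in [7].

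To compare this reformulation with others, let $S^N$ be the space of real symmetric matrices of order $N$, and $S^N_+$ its positive semidefinite cone. Given a subspace $\mathcal L\subseteq S^N$ and a linear surjection $\pi:\mathcal L\to\mathbb R^{k+1}$, define the *dual* pair $(\mathcal L',\pi')$ by

$$\mathcal L'=(\ker\pi)^\perp,\qquad X\bullet S=\pi(X)^T\pi'(S)\quad(X\in\mathcal L,\ S\in\mathcal L').$$

We call $(\mathcal L,\pi)$ a *representation of order $N$* if

$$\pi(\mathcal L\cap S^N_+)=C=\pi'(\mathcal L'\cap S_+^N).$$

Substituting $x=\pi(X)$ and $s=\pi'(S)$ then turns $(\mathcal P)$ and $(\mathcal D)$ into a dual pair of SDPs. The second equality is no real restriction. It follows from the first by conic duality, once we pass to the smallest face of $S^N_+$ containing $\mathcal L\cap S^N_+$.

The number of *auxiliary variables* is $\dim\ker\pi$. Two representations are *equivalent* if they differ by a congruence $X\mapsto GXG^T$ and a linear automorphism of $C$. The property found in [8] is

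**(U)** every nonzero $x\in\partial C$ has exactly one preimage in $\mathcal L\cap S^N_+$.

How small can a representation with (U) be? Must the smallest one still look like an arrow?

Without (U), the least order is known. Improving on Kummer [4], Li and Shu [5] showed that it is $k$ when there are no auxiliary variables, and $\lceil2\sqrt{k-1}\,\rceil$ in general. Their upper bound adapts a formula in [9]. These works do not address (U), bounds on the number of auxiliary variables, or which representations are optimal.

We show that for $k\ge4$ the least order with (U) is $\lceil2\sqrt k\,\rceil$. The dimension count of [5] cannot give this bound. We obtain it by classifying all representations of least order, which we do for half of all $k$ in the sense of density. When $k=\lfloor N^2/4\rfloor$ and $N\ge8$, the answer to the second question is yes: the optimal representations with (U) are block arrow matrices and their duals.

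Our starting point is the slack factorization of Gouveia, Parrilo and Thomas [2], combined with the extreme point argument of Pataki [6]. We then differentiate the factorization. Deducing rigidity from low order Taylor coefficients is a strategy used by Timorin [10] for maps taking lines to circles, and by Huang [3] for holomorphic maps between balls in small codimension.

## 2. Standard representations and rank pairs

Fix $p,q\ge1$. Let $\mathcal E$ be the space of triples $(\alpha,Z,\beta)\in\mathbb R\times\mathbb R^{q\times p}\times\mathbb R$, with the Lorentzian form

$$\langle(\alpha,Z,\beta),(\tilde\alpha,\tilde Z,\tilde\beta)\rangle=\alpha\tilde\beta+\beta\tilde\alpha-2Z\bullet\tilde Z .$$

Put $\mathcal K=\{\alpha,\beta\ge0,\ \alpha\beta\ge\|Z\|^2\}$, with the Frobenius norm, and $\omega=(0,0,1)$. Let $\mathcal M,\mathcal M'\subseteq S^{p+q}$ consist of the matrices

$$X=\begin{pmatrix}\alpha I_p&Z^T\\ Z&Y\end{pmatrix}\quad\text{and}\quad S=\begin{pmatrix}Y'&-Z^T\\-Z&\alpha I_q\end{pmatrix},$$

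respectively. Set $\sigma(X)=(\alpha,Z,\operatorname{tr}Y)$ and $\sigma'(S)=(\alpha,Z,\operatorname{tr}Y')$.

By Schur complements, $\sigma$ and $\sigma'$ map the positive semidefinite matrices in their domains onto $\mathcal K$. This is the formula used in [5]. Also $X\bullet S=\langle\sigma X,\sigma'S\rangle$ for all $X\in\mathcal M$ and $S\in\mathcal M'$, and $\mathcal M'=(\ker\sigma)^\perp$. Hence, for every subspace $\mathcal G\subseteq\mathcal E$,

$$(\sigma^{-1}\mathcal G)^\perp=\sigma'^{-1}(\mathcal G^\perp).\tag{1}$$

**Definition 1.** Let $\mathcal F\subseteq\mathcal E$ be a subspace of dimension $k+1$ that meets the interior of $\mathcal K$, and identify $\mathcal K\cap\mathcal F$ linearly with $C$. The form is negative definite on $\mathcal F^\perp$. Choose an orthogonal splitting $\mathcal F^\perp=\mathcal N_1\oplus\mathcal N_2$. The *standard representation of type $(p,q)$* with these data is

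$$\mathcal L=\sigma^{-1}(\mathcal F\oplus\mathcal N_2),\qquad \pi=(\text{orthogonal projection onto }\mathcal F)\circ\sigma .$$

Such an $\mathcal F$ exists exactly when $pq\ge k-1$. It can be chosen with $\omega\notin\mathcal F$ exactly when $pq\ge k$.

For $k=pq$, the choice $\mathcal F=\{\alpha=\beta\}$, $\mathcal N_2=0$ gives the *block arrow*

$$\begin{pmatrix}x_0I_p&Z^T\\ Z&Y\end{pmatrix}\succeq0,\qquad \operatorname{tr}Y=x_0,\tag{2}$$

where $Z$ lists the entries of $\bar x$. For $q=1$ this is $Arw(x)$ up to a permutation, and its dual is the map $M'$.

**Lemma 1.** *A standard representation is a representation of order $p+q$ with $\binom{q+1}2-1+\dim\mathcal N_2$ auxiliary variables. Its dual is equivalent to the standard one of type $(q,p)$ with the matrices $Z$ transposed and $\mathcal N_1,\mathcal N_2$ exchanged. It has (U) if and only if $q=1$ or $\omega\notin\mathcal F$.*

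*Proof.* Write an element of $\mathcal K$ as $x+n$ with $x\in\mathcal F$ and $n\in\mathcal F^\perp$. Then $\langle x,x\rangle\ge-\langle n,n\rangle\ge0$, and $x$ pairs nonnegatively with $\mathcal K\cap\mathcal F$. So $x\in\mathcal K$, and $n=0$ if $x\in\partial\mathcal K$. This gives $\pi(\mathcal L\cap S_+^{p+q})=C$.

The count of variables is immediate. By (1), $\mathcal L'=\sigma'^{-1}(\mathcal F\oplus\mathcal N_1)$, and exchanging the two blocks with a sign gives the statement on the dual.

Finally, the preimages of a boundary point $(\alpha,Z,\beta)$ are its positive semidefinite preimages under $\sigma$. If $\alpha>0$, then $Y=ZZ^T/\alpha$ is forced. If $\alpha=0$, the point is $\beta\omega$, and any $Y\succeq0$ of trace $\beta$ is allowed. □

Every representation also carries two integers that play the roles of $p$ and $q$.

**Lemma 2.** *Let $(\mathcal L,\pi)$ be a representation of order $N$. There are an open ball $\Omega\subset\mathbb R^{k-1}$ and smooth maps $X:\Omega\to\mathcal L\cap S^N_+$ and $S:\Omega\to\mathcal L'\cap S^N_+$, of constant ranks $p$ and $q$, with the following properties.*

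*(i) The points $\pi X(\xi)$ and $\pi'S(\xi)$ lie in $\partial C$, and $X(\xi)\bullet S(\eta)=\|\xi-\eta\|^2$.*

*(ii) Every matrix in $\mathcal L$ whose range lies in that of $X(\xi)$ is a multiple of $X(\xi)$. The same holds for $\mathcal L'$ and $S(\xi)$.*

*For any such maps,*

$$p+q\le N,\qquad pq\ge k-1,\qquad\dim\ker\pi\ge\tbinom{q+1}2-1.\tag{3}$$

We call $(p,q)$ a *rank pair* of the representation. Then $(q,p)$ is a rank pair of its dual.

*Proof.* The boundary points

$$\gamma(\xi)=\tfrac1{\sqrt2}(1+\|\xi\|^2,\,1-\|\xi\|^2,\,2\xi),\qquad\gamma'(\eta)=\tfrac1{\sqrt2}(1+\|\eta\|^2,\,\|\eta\|^2-1,\,-2\eta)$$

satisfy $\gamma(\xi)^T\gamma'(\eta)=\|\xi-\eta\|^2$. The set of positive semidefinite preimages of $\gamma(\xi)$ is nonempty, closed, convex and contains no line. So it has an extreme point $X(\xi)$. Choose $S(\xi)$ over $\gamma'(\xi)$ in the same way. These choices can be made semialgebraic, and then they are smooth and of constant rank on some ball [1]. This gives (i).

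Let $H\in\mathcal L$ have range in that of $X(\xi)$. Then $X(\xi)\pm\varepsilon H\succeq0$ for small $\varepsilon>0$. Since $\gamma(\xi)$ spans an extreme ray of $C$, we have $\pi H=t\gamma(\xi)$ for some $t$. Extremality of $X(\xi)$ now forces $H-tX(\xi)=0$. This proves (ii).

The ranges of $X(\xi)$ and $S(\xi)$ are orthogonal, so $p+q\le N$. Locally, write $X=\Phi\Phi^T$ and $S=\Psi\Psi^T$, with smooth $\Phi$ and $\Psi$ having $p$ and $q$ columns. Then

$$\|\Psi(\eta)^T\Phi(\xi)\|=\|\xi-\eta\|.\tag{4}$$

So the map $\xi\mapsto\Psi(\eta)^T\Phi(\xi)\in\mathbb R^{q\times p}$ has injective derivative at $\eta$, and $pq\ge k-1$.

By (ii), $\mathcal L'$ meets a space of dimension $\binom{q+1}2$ in a line. Its codimension is $\dim\ker\pi$, which gives the last inequality. □

## 3. Equivalence with a standard representation

We show that a representation is standard when the first inequality in (3) is tight and the second is nearly tight. The algebraic part of the argument is the following lemma.

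**Lemma 3.** *Let $T\subseteq\mathbb R^{q\times p}$ be a subspace of codimension $d$, where $2d+2\le\min(p,q)$. Let $P:T\to S^p$ and $Q:T\to S^q$ be linear maps with*

$$\operatorname{tr}\big(P(Z)Z^TZ\big)=\operatorname{tr}\big(Q(Z)ZZ^T\big)\qquad(Z\in T).\tag{5}$$

*Then there are $K\in\mathbb R^{q\times p}$ and a linear form $\lambda$ on $T$ such that*

$$P(Z)=\lambda(Z)I+K^TZ+Z^TK,\qquad Q(Z)=\lambda(Z)I+KZ^T+ZK^T.\tag{6}$$

*The first equation alone determines $K$ and $\lambda$.*

*Proof.* Call a pair of unit vectors $(u,v)$ *admissible* if $uv^T\in T$. For fixed $v$, the space $T_v=\{u:uv^T\in T\}$ has codimension at most $d$. The same holds with the roles of $u$ and $v$ exchanged. Differentiating (5) at an admissible $uv^T$ in the direction $Z\in T$ gives

$$v^TP(Z)v-u^TQ(Z)u=2u^T\big(Q(uv^T)Z-ZP(uv^T)\big)v.\tag{7}$$

First take $Z=u'v'^T$ with $(u',v')$ admissible. The right side of (7) vanishes if $u\perp u'$ and $v\perp v'$. Since $2d+1<q$, any two unit vectors in $v'^\perp$ are admissible with a common $u\perp u'$. Every unit $u\perp u'$ is admissible with some $v\perp v'$. So the quadratic forms $P(Z)$ on $v'^\perp$ and $Q(Z)$ on $u'^\perp$ are the same multiple of the squared norm.

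Thus, for every admissible pair $(u,v)$,

$$P(uv^T)=\mu I+fv^T+vf^T,\qquad Q(uv^T)=\mu I+gu^T+ug^T.$$

Here $\mu\in\mathbb R$, $f\in\mathbb R^p$ and $g\in\mathbb R^q$ are unique and depend continuously on $(u,v)$. By (5), $f^Tv=g^Tu$.

Next take two admissible pairs, marking the data of the second with primes. Put $e=f'^Tv-g^Tu'$ and $e'=f^Tv'-g'^Tu$. Substituting into (7), and then exchanging the pairs, we get

$$(v^Tv')\,e=-(u^Tu')\,e',\qquad(v^Tv')\,e'=-(u^Tu')\,e .$$

Hence $e=0$ whenever $(v^Tv')^2\ne(u^Tu')^2$.

Let $\mathcal O$ be the dense open set of unit vectors $v$ for which $\dim T_v$ is least. On $\mathcal O$, the space $T_v$ varies continuously. If $v\in\mathcal O$, an arbitrarily small admissible perturbation of $(u,v)$ achieves the last inequality. Indeed, first move $v$ so that $v^Tv'\ne0$. Then move $u$ in the unit sphere of $T_v$, which is connected and contains a vector orthogonal to $u'$. By continuity,

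$$f'^Tv=g^Tu'\qquad\text{whenever }v\in\mathcal O.\tag{8}$$

Let $v$ run through a basis of $\mathbb R^p$ contained in $\mathcal O$, fixing one admissible $u$ for each. Then (8) gives a matrix $K$ with $f'=K^Tu'$ for all admissible $(u',v')$. By symmetry, $g'=\tilde Kv'$ for a fixed matrix $\tilde K$. Every unit $u'$ belongs to an admissible pair, so (8) gives $\tilde K=K$.

The maps $K^TZ+Z^TK$ and $KZ^T+ZK^T$ satisfy (5). After subtracting them from $P$ and $Q$, the right side of (7) vanishes for every $Z\in T$. Any two unit vectors $v$ are admissible with a common $u$, and every unit $u$ is admissible with some $v$. So $P(Z)$ and $Q(Z)$ are now the same multiple of the identity, which proves (6).

For uniqueness, suppose that $K^TZ+Z^TK\in\mathbb RI$ on $T$. A matrix $fv^T+vf^T$ with $v\ne0$ and $p\ge2$ is scalar only if $f=0$. Hence $K^Tu=0$ for all $u$. □

**Theorem 1.** *Let a representation of $C^{k+1}$ of order $N$ have a rank pair $(p,q)$ with $p+q=N$. Put $d=pq-(k-1)$. If $2d+2\le\min(p,q)$, the representation is equivalent to a standard one of type $(p,q)$.*

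*Proof.* Take $X(\xi)$ and $S(\xi)$ from Lemma 2, and fix $\xi_0\in\Omega$. We shrink $\Omega$ around $\xi_0$ when needed. After a congruence, $X(\xi_0)=I_p\oplus0$ and $S(\xi_0)=0\oplus I_q$. The two ranges are orthogonal complements at every point, so

$$X=UPU^T,\qquad U=\begin{pmatrix}I\\ Z\end{pmatrix},\qquad S=\begin{pmatrix}-Z^T\\ I\end{pmatrix}Q\begin{pmatrix}-Z^T\\ I\end{pmatrix}^T,$$

where $Z$, $P\succ0$ and $Q\succ0$ are smooth functions of $\xi$. Lemma 2(i) becomes

$$\operatorname{tr}\big(P(\xi)\Delta^TQ(\eta)\Delta\big)=\|\xi-\eta\|^2,\qquad\Delta=Z(\xi)-Z(\eta).\tag{9}$$

*Step 1: the first derivatives of $P$ and $Q$.* A dot denotes the derivative in a direction $h$. Expand (9) at $(\xi+th,\xi)$ and at $(\xi,\xi+th)$. The terms in $t^2$ show that $h\mapsto\dot Z$ is injective, so its image $T_\xi$ has codimension $d$. The terms in $t^3$ give

$$\operatorname{tr}(\dot P\dot Z^TQ\dot Z)=-\operatorname{tr}(P\dot Z^TQ\ddot Z)=\operatorname{tr}(P\dot Z^T\dot Q\dot Z).$$

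Apply Lemma 3 to $P^{-1/2}\dot PP^{-1/2}$ and $Q^{-1/2}\dot QQ^{-1/2}$, viewed as linear functions of $Q^{1/2}\dot ZP^{1/2}$. With $W(\xi)=P^{1/2}K^TQ^{1/2}\in\mathbb R^{p\times q}$, we obtain for all $h$

$$\dot P=\lambda P+W\dot ZP+P\dot Z^TW^T,\qquad\dot Q=\lambda Q+Q\dot ZW+W^T\dot Z^TQ,\tag{10}$$

where $\lambda$ is linear in $h$. The first equation is a uniquely solvable linear system for $(\lambda,W)$ with smooth coefficients. Hence $W$ is smooth.

Put $W_0=W(\xi_0)$ and apply the congruence $G=\begin{pmatrix}I&-W_0\\0&I\end{pmatrix}$. It preserves $X(\xi_0)$, $S(\xi_0)$ and $\dot Z(\xi_0)$, and it replaces $P$ by $(I-W_0Z)P(I-W_0Z)^T$. So now $\dot P=\lambda P$ at $\xi_0$. In the new coordinates, (10) therefore holds with $W(\xi_0)=0$.

*Step 2: $W$ vanishes identically.* Put $V=\binom0I+UW$. By (10),

$$\dot X=\lambda X+V\dot ZPU^T+UP\dot Z^TV^T .$$

Every $H\in\mathcal L^\perp$ is orthogonal to $X$ and $\dot X$. So $U^THV$ lies in the $d$-dimensional space

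$$\mathcal J_\xi=\{\Gamma\in\mathbb R^{p\times q}:\operatorname{tr}(\Gamma\dot ZP)=0\text{ for all }h\}.$$

Fix $\xi$, and let $\mathcal H=\{H\in\mathcal L^\perp:U^THV=0\text{ at }\xi\}$. This space has codimension at most $d$ in $\mathcal L^\perp$.

For $H\in\mathcal H$, differentiate the identity $\operatorname{tr}(U^THV\dot ZP)=0$ at $\xi$ in a second direction $h'$, denoted by a prime. This gives $(U^THV)'\in\mathcal J_\xi$. Put $R=W'-WZ'W$. Then $U'=(V-UW)Z'$ and $V'=VZ'W+UR$, so

$$Z'^T(V^THV)+(U^THU)R\in\mathcal J_\xi\qquad(H\in\mathcal H).\tag{11}$$

By Lemma 2(ii), as $H$ runs through $\mathcal L^\perp$, the matrix $U^THU$ runs through all symmetric matrices orthogonal to $P$. For $r\ne0$, the vectors $(U^THU)r$ then fill $\mathbb R^p$, because $wr^T+rw^T\in\mathbb RP$ forces $w=0$. This has the following consequence.

$(\star)$ If $R\ne0$ and $\Pi$ is an orthogonal projection of $\mathbb R^p$ of rank at least $p-1$, then the matrices $\Pi(U^THU)R$ with $H\in\mathcal H$ span a space of dimension at least $p-1-d>d$.

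Suppose first that $Z'=uv^T\neq 0$, and let $\Pi$ project onto $v^\perp$. Multiplying (11) by $\Pi$ removes its first term, so $(\star)$ gives $R=0$. Therefore $v\,(V^THVu)^T\in\mathcal J_\xi$ whenever $uv^T\in T_\xi$ and $H\in\mathcal H$. For each $u$, these $v$ form a space of dimension at least $p-d>d$. Hence $V^THV=0$ for all $H\in\mathcal H$.

Now (11) and $(\star)$ give $R=0$ for every direction $h'$. Thus $W'=WZ'W$ along every segment starting at $\xi_0$. Since $W(\xi_0)=0$, uniqueness for differential equations yields $W\equiv0$.

By (10), $P(\xi)$ and $Q(\xi)$ are then positive multiples of the identity. So $X(\xi)\in\mathcal M$ and $S(\xi)\in\mathcal M'$. Both $\sigma X(\xi)$ and $\sigma'S(\xi)$ are positive multiples of

$$\zeta(\xi)=(1,Z(\xi),\|Z(\xi)\|^2).$$

*Step 3: the subspaces $\mathcal L$ and $\ker\pi$.* Let $\mathcal F$ be the span of the vectors $\zeta(\xi)$. It contains two nonproportional vectors of $\mathcal K$, so it meets the interior of $\mathcal K$ and is nondegenerate. Its dimension is therefore the rank of the kernel function $\langle\zeta(\xi),\zeta(\eta)\rangle$. By Lemma 2(i), this equals the rank of $\|\xi-\eta\|^2$, which is $k+1$. Thus $\dim\mathcal F^\perp=d$.

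The set $\Sigma=\{Z:(1,Z,\|Z\|^2)\in\mathcal F\}$ is an affine subspace or a round sphere, of dimension $k-1$. The points $Z(\xi)$ fill an open subset of it. Let $T$ be the direction space of its affine hull, which has codimension at most $d$.

For $H\in\mathcal L^\perp$, the equation $H\bullet X(\xi)=0$ says that the polynomial

$$\operatorname{tr}H_{11}+2H_{21}\bullet Z+\operatorname{tr}(Z^TH_{22}Z)$$

vanishes on an open subset of $\Sigma$. So its quadratic part, restricted to $T$, is a multiple of $\|Z\|^2$. For every $u$, the space $T$ contains a matrix $uv^T$ with $v\ne0$. Hence $H_{22}$ is scalar. Thus $H\in\mathcal M'$, and $\sigma'H\in\mathcal F^\perp$.

The same argument with $S(\xi)$ shows that $\ker\pi\subseteq\mathcal M$ and $\sigma(\ker\pi)\subseteq\mathcal F^\perp$.

Put $\mathcal N_1=\sigma'(\mathcal L^\perp)$ and $\mathcal N_2=\sigma(\ker\pi)$. These are orthogonal subspaces of the negative definite space $\mathcal F^\perp$, so $\dim\mathcal N_1+\dim\mathcal N_2\le d$. On the other hand,

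$$\dim\mathcal L^\perp+\dim\ker\pi=\tbinom{N+1}2-(k+1)=\dim\ker\sigma'+\dim\ker\sigma+d .$$

This forces

$$\mathcal N_1\oplus\mathcal N_2=\mathcal F^\perp,\qquad\mathcal L^\perp=\sigma'^{-1}\mathcal N_1,\qquad\ker\pi=\sigma^{-1}\mathcal N_2.$$

By (1), $\mathcal L=\sigma^{-1}(\mathcal F\oplus\mathcal N_2)$. So $\pi$ has the same domain and kernel as the standard map. The two maps differ by a linear isomorphism of $\mathbb R^{k+1}$, and it preserves $C$ because both have image $C$ on $\mathcal L\cap S^N_+$. □

## 4. The smallest representations

**Theorem 2.** *Let $N\ge2$ and $\ell\ge0$ be integers.*

*(a) For $k\ge2$, the cone $C^{k+1}$ has a representation of order $N$ with at most $\ell$ auxiliary variables if and only if some integer $q\ge1$ satisfies*

$$\tbinom{q+1}2\le\ell+1\quad\text{and}\quad q(N-q)\ge k-1 .$$

*(b) For $k\ge3$, it has such a representation for which (U) holds on both the primal and the dual side if and only if some integer $q\ge1$ satisfies*

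$$\tbinom{q+1}2\le\ell+1\quad\text{and}\quad q(N-q)\ge k .$$

*(c) Suppose that $N\ge4$ and $0\le\lfloor N^2/4\rfloor-(k-1)<\lfloor N/4\rfloor$. Then $N$ is the least order of a representation of $C^{k+1}$, and every representation of order $N$ is equivalent to a standard one.*

*Proof.* (a) "⇒" This is (3).

"⇐" Take a standard representation of type $(N-q,q)$ with $\mathcal N_2=0$.

(b) "⇐" Do the same with $\omega\notin\mathcal F$, and use Lemma 1.

"⇒" Let $(p,q)$ be a rank pair. By (3), it suffices to exclude $q(N-q)=k-1$. In that case $p=N-q$ and $d=0$.

If $p,q\ge2$, Theorem 1 shows that the representation is equivalent to a standard one with $\mathcal F=\mathcal E$. By Lemma 1, (U) fails.

Otherwise, passing to the dual if necessary, we have $p=1$ and $N=k$. By (4), the ranges of the matrices $X(\xi)$ fill an open subset of $\mathbb{RP}^{k-1}$. Hence $\mathcal L=S^k$, and the polynomial identity expressing $\pi(ww^T)\in\partial C$ holds for all $w$. Under (U), $\pi(ww^T)\ne0$ for $w\ne0$, and distinct lines $\mathbb Rw$ give distinct boundary rays. So $\mathbb{RP}^{k-1}$ embeds in the sphere of dimension $k-1$. By invariance of domain the two are homeomorphic, which is false for $k\ge3$.

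(c) Put $\delta=\lfloor N^2/4\rfloor-(k-1)$. Since $\lfloor N^2/4\rfloor-\lfloor(N-1)^2/4\rfloor=\lfloor N/2\rfloor>\delta$, part (a) shows that $N$ is the least order. For the same reason, every rank pair of a representation of order $N$ has $p+q=N$.

Write $\min(p,q)=\lfloor N/2\rfloor-i$. Then $pq\le\lfloor N^2/4\rfloor-i^2$, so

$$2d+2\le2\delta+2-2i^2\le\lfloor N/2\rfloor-i=\min(p,q).$$

Theorem 1 now applies. □

The two bounds of Li and Shu are the cases $\ell=0$ and $\ell$ large of (a). In between, one auxiliary variable gains nothing, while two bring the order down to $2+\lceil(k-1)/2\rceil$.

We can now answer the questions of Section 1.

**Corollary 1.** *Let $p_N=\lfloor N/2\rfloor$ and $q_N=\lceil N/2\rceil$.*

*(a) If $k=p_Nq_N+1$ and $N\ge4$, then every representation of order $N$ is equivalent to $(\mathcal M,\sigma)$ with $\{p,q\}=\{p_N,q_N\}$. In particular, for even $N$ it is unique up to equivalence.*

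*(b) For $k\ge4$, the least order of a representation with (U) is $\lceil2\sqrt k\,\rceil$. The same is true if (U) is also required of the dual.*

*(c) If $k=p_Nq_N$ and $N\ge8$, then the representations of order $N$ with (U) are, up to equivalence, the block arrows (2) with $\{p,q\}=\{p_N,q_N\}$ and their duals.*

*Proof.* (a) Apply Theorem 2(c). The inequality $pq\ge k-1$ forces the type, and it forces $\mathcal F=\mathcal E$.

(b) Theorem 2(b) gives the upper bound. Suppose that a representation has order $N<2\sqrt k$. Then (3) gives $k-1=\lfloor N^2/4\rfloor$, and so $N\ge4$. By part (a) and Lemma 1, (U) fails.

(c) The listed representations have (U) by Lemma 1. Conversely, by Theorem 2(c), a representation of order $N$ may be taken standard, with $p,q\ge2$ and $k-1\le pq\le k$. Property (U) gives $\omega\notin\mathcal F$. So $pq=k$, and

$$\mathcal F=\{\beta=\mu\alpha+2Z_0\bullet Z\}$$

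for some $\mu$ and $Z_0$.

The congruences by $\begin{pmatrix}I&0\\-Z_0&I\end{pmatrix}$ and by $\tau I_p\oplus\tau^{-1}I_q$ preserve $\mathcal M$ and induce isometries of $\mathcal E$. The first moves $\mathcal F$ to $\{\beta=\tilde\mu\alpha\}$, where $\tilde\mu>0$ because $\mathcal F$ meets the interior of $\mathcal K$. A suitable $\tau$ then makes $\tilde\mu=1$.

The line $\mathcal F^\perp$ is either $\mathcal N_1$ or $\mathcal N_2$. The first case is a block arrow. By Lemma 1, the second is the dual of one. □

For example, $C^{101}$ has exactly two inequivalent representations of order $20$ with (U), whereas its arrow matrix has order $101$. The cone $C^{102}$ has exactly one representation of order $20$, and keeping (U) requires order $21$.

We end with the limits of the classification. Of the $\lfloor N/2\rfloor$ values of $k$ with least order $N$, Theorem 2(c) covers $\lfloor N/4\rfloor$. We have not classified the smallest representations for the remaining values.

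Even for $d=0$, the condition $\min(p,q)\ge2$ in Theorem 1 cannot be dropped. The following pencil is a Hopf construction from complex multiplication, of the kind discussed in [10]:

$$\begin{pmatrix}(x_0+x_1)I_2&B\\ B^T&(x_0-x_1)I_3\end{pmatrix},\qquad B=\begin{pmatrix}x_2&x_4&x_5\\ x_3&x_5&-x_4\end{pmatrix}.$$

The largest eigenvalue of $BB^T$ is $x_2^2+\dots+x_5^2$, so the pencil represents $C^6$ with order $5$ and no auxiliary variables. By (3), its rank pair is $(4,1)$. It has rank $2$ at the boundary point $(1,1,0,0,0,0)$. The standard representation of type $(4,1)$ has only ranks $1$ and $4$ at nonzero boundary points, so the two are not equivalent.
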